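# Relative Stability of Closed-Loop SISO Dead-Time Systems from Finitely Many Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-loop single-input-single-output (SISO) dead-time system with a proper rational plant is known to have decay rate greater than $\sigma$ at the points of a finite grid in the delay interval $[0,L]$. We ask what follows for the other delays when nothing else is known about the plant, not even its order. Two delays give no bound on the spectral abscissa. Three delays give an explicit bound at every positive delay, and three equally spaced delays with step at least $11/\sigma$ imply stability for all delays. As $\sigma L\to\infty$, we determine the worst loss of decay rate on $[0,L]$ up to $o(1/L)$, for all grids whose last step lies between $c/\sigma$ and $(1-c)L$ with $c>0$ fixed. In this limit three well-placed delays lose less than $2.58/L$, and the infimum over all finite grids is $\ln(3+2\sqrt2)/L\approx1.76/L$. For fixed $\sigma>0$ and a fixed small tolerance, the number of delays needed to certify all roots of modulus at most $\Omega$ has exact order $\ln\Omega$.

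## 1. Introduction

The stable delay intervals of a time-delay system are classically found from the characteristic roots that cross the imaginary axis (Walton and Marshall 1987; Olgac and Sipahi 2002; Michiels and Niculescu 2014). A prescribed decay rate moves the stability boundary to a line $\Re(s)=\sigma_0<0$. Gumussoy (2012) computes the crossings of this line for SISO dead-time systems, and Gumussoy, Bouzidi and Quadrat (2026) do so for retarded systems with commensurate delays.

A simpler procedure is to compute the rightmost root on a grid of delays, for instance by a spectral method (Breda, Maset and Vermiglio 2005). Gumussoy motivates his method by observing that a root may cross the boundary and return unseen between grid points. This raises a question: **how far can an unseen root go?** Safe step sizes can be computed from a given characteristic function (Turkulov, Rapaić and Malti 2021). We look for bounds that depend only on the grid and the boundary, and we know of no earlier result of this kind.

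Two lines of work are closest. Middleton and Miller (2007) bound the unstable poles of a loop that is stable on a whole interval of delays. Their hypothesis involves a continuum of delays, whereas ours involves three. In simultaneous stabilization, three plants are known to impose restrictions that two do not, because a cross-ratio omits values (Blondel 1994; Blondel et al. 1994; Eremenko 2012). We borrow this cross-ratio and combine it with the exponential decay that a delay imposes as $\Re(s)\to+\infty$. Our lower bounds use the familiar fact that a small change of delay rotates the phase at high frequencies (see Logemann, Rebarber and Weiss 1996).

The paper makes three contributions. First, three sampled delays bound the roots at every positive delay, while two do not. Second, we find the worst-case error of a grid asymptotically as $|\sigma_0|L\to\infty$, under a condition on its last step. Third, for any fixed $\sigma_0<0$ and small tolerance, we find the order of the number of samples needed for a given bandwidth.

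Section 2 states the problems. Section 3 contains the estimates and constructions, and Section 4 proves the main results. Examples and concluding remarks follow in Sections 5 and 6.

**Notation:**

- $j$, $\Re(u)$, $\Im(u)$: the imaginary unit, and the real and imaginary parts of $u$.
- $\mathbb D$, $\mathbb U$: the open unit disc and the open upper half-plane.
- $\lambda_D$, $d_D$: the hyperbolic density and distance of a plane domain $D$, with curvature $-1$.
- $K=\Gamma(1/4)^4/(4\pi^2)<4.38$ and $\ell(w)=K+\big|\ln|w|\big|$.

## 2. Problem Formulation

A *plant* is a proper function $G=Q/P$, where $P,Q$ are coprime real polynomials of any degree. The closed loop $(1+G(s)e^{-hs})^{-1}$ has characteristic function and spectral abscissa
$$f(s,h)=P(s)+Q(s)e^{-hs},\qquad \alpha_G(h)=\sup\{\Re(s):f(s,h)=0\}.$$
We write the relative stability boundary as $\Re(s)=\sigma_0=-\sigma$ with $\sigma\ge0$, and put $\mathbb C_{\sigma_0}=\{\Re(s)\ge-\sigma\}$. The plant *passes* at the delay $h$ if $\alpha_G(h)<-\sigma$. For strictly proper $G$ this means that $f(\cdot,h)$ has no zero in $\mathbb C_{\sigma_0}$. If $G(\infty)\ne0$ and $h>0$, there is a chain of roots whose real parts tend to $h^{-1}\ln|G(\infty)|$. Passing at $h>0$ therefore implies
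$$|G(\infty)|<e^{-\sigma h}.\tag{1}$$

A *grid* is a finite set $\mathcal H\subset[0,L]$ containing $0$ and $L$. Its *last step* $\delta$ is the distance between its two largest points. The *gridding error* is
$$E(\mathcal H,\sigma)=\sup\{\alpha_G(h)+\sigma:\ h\in[0,L],\ G\text{ passes at every point of }\mathcal H\}.$$

We study the following problems.

1. How many sampled delays are needed to bound $\alpha_G$ at other delays?
2. How large is $E(\mathcal H,\sigma)$, and where should the samples be placed?
3. How many samples are needed if only the roots with $|s|\le\Omega$ matter?

A change of time scale replaces $(L,\sigma,E)$ by $(1,\sigma L,LE)$. All proofs about grids use $L=1$.

## 3. Estimates and Constructions for Sampled Delays

### 3.1 Tools from Function Theory

Holomorphic maps do not increase hyperbolic length, and $\lambda_D(s)\le2/\operatorname{dist}(s,\partial D)$. The right half-plane has density $1/\Re(s)$. The strip $-\sigma<\Re(s)<0$ has density
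$$\frac{\pi/\sigma}{\sin(\pi|\Re(s)|/\sigma)}.\tag{2}$$

We use two published inequalities. The first is due to Hempel (1979) and Jenkins (1981):
$$\lambda_{\mathbb C\setminus\{0,1\}}(w)\ge\frac1{|w|\,\ell(w)}.\tag{3}$$
The second is a special case of the symmetrization theorem of Weitsman (1986); see also Hayman (1989, Chapter 9). If $A\subset\mathbb C\setminus\{0\}$ is finite and $A^*=\{-|a|:a\in A\}$ has at least two points, then
$$\lambda_{\mathbb C\setminus A}(z)\ge\lambda_{\mathbb C\setminus A^*}(|z|),\qquad z\notin A.\tag{4}$$

**Lemma 3.1.** *If $w_0$ and $w_1$ are joined by a path of hyperbolic length $\rho$ in $\mathbb C\setminus\{0,1\}$, then $\ell(w_1)\le e^\rho\ell(w_0)$. Moreover $w_1=w_0e^\gamma$ for some $\gamma$ with $|\gamma|\le(e^\rho-1)\ell(w_0)$.*

*Proof.* Let $t$ be hyperbolic arc length. By (3), $|d\ell|\le|d\ln w|\le\ell\,dt$. Integration gives the first assertion and then the second. ∎

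The next lemma is a half-plane form of the Schwarz and Borel–Carathéodory lemmas.

**Lemma 3.2.** *Let $g$ be holomorphic in $\Re(s)>a$, with $|g(s)|\le Ce^{-h\Re(s)}$ for large $\Re(s)$, where $h>0$. If $|g|\le1$, then $|g(s)|\le e^{-h(\Re(s)-a)}$. If instead $\Re(g)\le M$ with $M>0$, then*
$$|g(s)|\le\frac{2M}{e^{h(\Re(s)-a)}-1}.$$

*Proof.* In the first case $e^{h(s-a)}g$ is bounded, so its modulus is at most $1$ by the maximum principle for a half-plane. In the second case apply this to $g/(2M-g)$. ∎

We also use Montel's theorem with moving values. If meromorphic functions $X_n$ avoid three functions that converge locally uniformly to pointwise distinct limits, then $(X_n)$ is normal. This follows by applying the usual theorem to the cross-ratio.

### 3.2 The Cross-Ratio of Three Delays

Let $G$ pass at $0\le t_1<t_2<t_3$. Put $z_k=e^{-t_ks}$, $f_k=f(\cdot,t_k)$ and $T=Qz_2/f_2$. By (1), the functions $T$ and $f_k/f_2$ are holomorphic and bounded on $\mathbb C_{\sigma_0}$. Write $f_3/f_2=e^g$, with the branch for which $g=O(e^{-t_2\Re(s)})$ as $\Re(s)\to\infty$. Then
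$$T=\frac{1-e^g}{1-z_3/z_2},\qquad \frac P{f_2}=1-T,\qquad Gz_2=\frac T{1-T}.\tag{5}$$

Define $w_0=(z_1-z_2)/(z_1-z_3)$ and $w=w_0e^g$. Expanding the $f_k$ gives
$$1-w=\frac{(z_2-z_3)f_1}{(z_1-z_3)f_2}.\tag{6}$$
Hence on $\mathbb C_{\sigma_0}$ the function $w$ omits $0,1,\infty$ outside the set $Z$ where two of the $z_k$ coincide. This set is the union of three arithmetic progressions on the imaginary axis.

**Lemma 3.3.** *If $\Re(s)\ge6/(t_2-t_1)$, then $|1-w(s)|<0.2$.*

*Proof.* We argue as in Julia's lemma. The function $v=1-w$ omits $0,1,\infty$ in the right half-plane. For $0<x<x'$, Lemma 3.1 gives
$$\frac{\ell(v(x+j\omega))}x\ge\frac{\ell(v(x'+j\omega))}{x'}.$$
By (6), $v=O(e^{-(t_2-t_1)\Re(s)})$. Letting $x'\to\infty$ yields $\ell(v(s))\ge(t_2-t_1)\Re(s)$. So $|v|\ne1$ on $\Re(s)>K/(t_2-t_1)$, and $|v|<1$ there by connectedness. Consequently $|v(s)|\le e^{K-(t_2-t_1)\Re(s)}$ on this half-plane, and $e^{K-6}<0.2$. ∎

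### 3.3 The Loop Gain near the Relative Stability Boundary

In this subsection $(t_1,t_2,t_3)=(0,1-\delta,1)$, and $x=\Re(s)+\sigma$ is the distance to the boundary.

**Proposition 3.4.** *Fix $c\in(0,1)$. There is $\eta=\eta(c,\sigma)=O(\ln\sigma/\sigma)$ such that the following holds for all sufficiently large $\sigma$. Let $G$ pass at $0,1-\delta,1$, where $c/\sigma\le\delta\le1-c$. Put*
$$\beta=\sigma\delta,\qquad \Theta(x)=\frac{2(\beta+5)}{e^{(1-\eta)x}-1},\qquad B(x)=\frac{e^{\Theta(x)}-1}{1-e^{\Theta(x)-\beta/2}}.$$
*If $0<x\le\sigma/2$ and $\Theta(x)<\beta/2$, then $G$ has no pole in $\Re(s)\ge x-\sigma$, and*
$$|G(s)e^{-s}|\le B(x)\quad\text{on }\Re(s)=x-\sigma.$$
*If also $B(x)<1$, then $\alpha_G(h)\le x-\sigma$ for all $h\in[0,1]$.*

*Proof.* The constants $C$ and the required size of $\sigma$ depend only on $c$. We have $w_0=e^{\delta s}(1-e^{(1-\delta)s})/(1-e^s)$, so
$$|w_0|\le e^{-c/3},\quad \ell(w_0)\le\beta+5,\quad |e^{\delta s}|\le e^{-\beta/2}\qquad(0\le x\le\sigma/2).\tag{7}$$
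The definition of $g$ gives
$$Qe^{-s}\,(1-e^{g+\delta s})=P\,(e^g-1).\tag{8}$$

*Step 1: crossing the imaginary axis.* By Lemma 3.3, $\ell(w)\le5$ on $\Re(s)=6/c$. The progressions in $Z$ have steps at least $2\pi$, so an interval of length $4$ contains at most three points of $Z$. For each $\omega$ there is thus $\omega'$ with $|\omega-\omega'|\le2$ and $\operatorname{dist}(j\omega',Z)\ge1/2$.

The polygonal path through $6/c+j\omega'$, $-1+j\omega'$ and $-1+j\omega$ has hyperbolic length at most $4(6/c+3)$ in $\{x>0\}\setminus Z$. Hence $\ell(w)\le C$ on $\Re(s)=-1$. By (2), the points $-1+j\omega$ and $1-\sigma+j\omega$ are at distance $2\ln\cot(\pi/2\sigma)\le2\ln\sigma$ in the strip. Therefore $\ell(w)\le C\sigma^2$ on $x=1$. By (7) and the maximum principle, $\Re(g)\le C\sigma^2$ for $x\ge1$.

*Step 2: a rough bound on the plant.* Since $t_2\ge c$, Lemma 3.2 gives $|g|\le C/\sigma$ on the line $x=(3/c)\ln\sigma$. By (5), (7) and (8), both $|T|$ and $|Ge^{-s}|$ are at most $C/\sigma$ on this line. The maximum principle for $T$ shows that $P$ has no zero to the right of it. The maximum principle for $G$ then gives $|G|\le\sigma^{3/c}e^{-\sigma}$ there. For $x\ge\sigma/2$ we thus have $g=\ln(1+Gz_3)-\ln(1+Gz_2)$ with principal branches, and
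$$|g|\le4\sigma^{3/c}e^{-\sigma/2}.\tag{9}$$

*Step 3: the sharp bound.* Choose a universal covering $\mathbb U\to\mathbb C\setminus\{0,1\}$, and lift $w_0$ to a holomorphic map $\tau_0$ of the left half-plane into $\mathbb U$. On the line $x=\sigma/2$, the paths $w_0e^{tg}$, $0\le t\le1$, stay in $0<|w|\le e^{-c/4}$. Comparison with the punctured unit disc shows that their hyperbolic lengths are at most $4|g|/c$. Lifting this homotopy gives a lift $\tau$ of $w$ along the line, with $d_{\mathbb U}(\tau,\tau_0)\le4|g|/c$. It extends holomorphically to a neighbourhood of the strip $0\le x\le\sigma/2$.

Let $s^*=-2\sigma-\bar s$ be the reflection of $s$ in the relative stability boundary. Define
$$\varphi(s)=\frac{\tau(s)-\tau_0(s)}{\tau(s)-\overline{\tau_0(s^*)}},\qquad \kappa(s)=\left|\frac{\tau(s)-\tau_0(s)}{\tau(s)-\overline{\tau_0(s)}}\right|=\tanh\frac{d_{\mathbb U}(\tau,\tau_0)}2 .$$
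The function $\varphi$ is holomorphic. For $u\in\mathbb U$, the gradient of $a\mapsto\ln|u-\bar a|$ is at most $1/\Im(a)$, so this function is $1$-Lipschitz for $d_{\mathbb U}$. Also
$$d_{\mathbb U}(\tau_0(s),\tau_0(s^*))\le\ln\frac{\sigma+x}{\sigma-x}\le\frac{3x}\sigma.$$
It follows that
$$e^{-3x/\sigma}\kappa\le|\varphi|\le e^{3x/\sigma}\kappa.$$

Thus $\varphi$ is bounded on the strip and $|\varphi|\le1$ on $x=0$. By (9), $|\varphi|\le\sigma^{1+3/c}e^{-\sigma/2}$ on $x=\sigma/2$. The three-lines theorem gives
$$\kappa\le e^{-(1-\eta)x},\qquad \eta=\frac{(2+6/c)\ln\sigma+3}\sigma.$$
Apply Lemma 3.1 with $e^\rho-1=2\kappa/(1-\kappa)$, and use (7). At each point with $0<x\le\sigma/2$ we obtain $e^g=e^\gamma$ for some $\gamma$ with $|\gamma|\le\Theta(x)$.

*Step 4: conclusion.* If $\Theta(x)<\beta/2$, then $|e^{g+\delta s}|\le e^{\Theta(x)-\beta/2}<1$. So (8) gives $P\ne0$ and $|Ge^{-s}|\le B(x)$. Since $\Theta$ is decreasing, this and Step 2 exclude poles in the whole half-plane $\Re(s)\ge x-\sigma$. By the maximum principle, $|G|\le B(x)e^{x-\sigma}$ on it. Hence $|Ge^{-hs}|\le B(x)$ there for all $h\in[0,1]$. ∎

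### 3.4 Construction of Plants with Unseen Roots

Let $\mathcal A$ be the set of functions that are continuous on $\mathbb C_{\sigma_0}$, holomorphic inside, real on the real axis, and tend to $0$ at infinity. The strictly proper plants in $\mathcal A$ are uniformly dense in it. To see this, map the half-plane to the disc, take Fejér means, and subtract their values at the image of $\infty$.

Suppose that $G_0\in\mathcal A$ and that $1+G_0e^{-hs}\neq0$ on $\mathbb C_{\sigma_0}$ for $h\in\mathcal H$. These functions are bounded away from zero, so close approximants of $G_0$ pass on $\mathcal H$. By Hurwitz's theorem, an interior zero at another delay persists. We may therefore use such a $G_0$ in lower bounds for $E$.

**Lemma 3.5.** *Let $L=1$. Let $F$ be holomorphic in $\mathbb D$ and real on $(-1,1)$, with $F(0)=0$ and $F(\zeta_*)=1$.*

*(a) If $F$ omits $-1$ and $|F|\le e^{\sigma\delta}$, then $E(\mathcal H,\sigma)\ge\ln(1/|\zeta_*|)$.*

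*(b) Let $\sigma_n\to\infty$ and let $\mathcal H_n$ be any grids. If $F$ omits every finite subsequential limit of every sequence $-e^{\sigma_n(1-h_n)}$ with $h_n\in\mathcal H_n$, then $\liminf E(\mathcal H_n,\sigma_n)\ge\ln(1/|\zeta_*|)$.*

*Proof.* Let $0<x<\ln(1/|\zeta_*|)$. By Hurwitz's theorem we can fix $r<1$ close to $1$ and $b$ large so that $rbe^{-u}/(u+b)=\zeta_*$ has a solution with $\Re(u)>x$. With $p=s+\sigma$ and $\omega>0$, put
$$R(p)=\frac{2rbp}{p^2+2bp+\omega^2},\qquad \zeta=R(p)e^{-p},\qquad G_0=e^sF(\zeta)=e^{-\sigma}R(p)\frac{F(\zeta)}\zeta.\tag{10}$$
Since $r/R=1+(p+\omega^2/p)/(2b)$, we have $|R|\le r$ for $\Re(p)\ge0$. Thus $G_0\in\mathcal A$.

Let $\omega\to\infty$ with $\sigma/\omega\to0$ and $e^{j\omega}\to1$. For $h=1-\pi/\omega$ and $p=j\omega+u$,
$$1+G_0e^{-hs}\longrightarrow1-F\Big(\frac{rb\,e^{-u}}{u+b}\Big)$$
locally uniformly in $\Re(u)>0$. The limit is not identically zero, so eventually there is a root with $\Re(s)+\sigma>x$. It remains to exclude roots at the grid points.

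(a) Take $\omega\in2\pi\mathbb N$. For $h=1$ we have $1+G_0e^{-s}=1+F(\zeta)\ne0$. Schwarz's lemma gives $|G_0|\le re^{-\sigma(1-\delta)}$, so $|G_0e^{-hs}|\le r$ on $\mathbb C_{\sigma_0}$ for $h\le1-\delta$.

(b) By Dirichlet's approximation theorem, choose $\omega_n\ge\sigma_n^2$ with $|e^{jt\omega_n}-1|\le1/n$ for all $t\in1-\mathcal H_n$. Suppose that for infinitely many $n$ there is a root with $h=1-t\in\mathcal H_n$ and $\Re(p)\ge0$. By symmetry we may take $\Im(p)\ge0$. Then
$$F(\zeta)=-e^{t\sigma_n}e^{-tp}.$$
Since $|F(\zeta)|\le C|\zeta|$ for $|\zeta|\le r$, this implies $e^{t\sigma_n}\le C|R(p)|$. So $t\sigma_n$ is bounded and $|R(p)|\ge1/C$. The second fact bounds $|p+\omega_n^2/p|$, which is at least $|p-j\omega_n|$. Hence $e^{-tp}\to1$. Along a subsequence, $F$ attains a finite limit of $-e^{t\sigma_n}$ in $|\zeta|\le r$, contrary to the assumption. ∎

A second-order plant already hides a root from any grid.

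**Lemma 3.6.** *Let $L=1$ and $\omega\ge100(1+\sigma)$. Suppose that $h\omega$ is within $\pi/6$ of $2\pi\mathbb Z$ for each $h\in\mathcal H$. Then*
$$G(s)=\frac{2e^{-\sigma}(s+\sigma)}{(s+\sigma)^2+\omega^2}$$
*passes on $\mathcal H$. If $h\in[1-2\pi/\omega,1]$ and $e^{jh\omega}=-1$, there is a root with $|s+\sigma-j\omega-0.55|\le0.2$.*

*Proof.* With $s+\sigma=j\omega+u$, the characteristic equation reads
$$u=-\mu(1+\nu)e^{-jh\omega}e^{-hu},\qquad \mu=e^{-\sigma(1-h)},\quad \nu=\frac u{2j\omega+u}.\tag{11}$$
Suppose that $h\in\mathcal H$, $\Re(u)\ge0$ and $\Im(s)\ge0$. Then $|1+\nu|\le2$, so $|u|\le2$, $|\nu|<0.011$ and $0<|u|<1.011$. Thus $|\arg(-u)|\le0.012+\pi/6+1.011<\pi/2$, which contradicts $\Re(u)\ge0$.

For the second assertion, $h\ge0.937$ and $\mu\ge0.939$, so $\mu e^{-0.55h}\in[0.54,0.6]$. On the disc $|u-0.55|\le0.2$ we have
$$|(1+\nu)e^{-h(u-0.55)}-1|\le1.011e^{0.2}-1<0.25.$$
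The right side of (11) therefore maps this disc into itself, and it has a fixed point by Brouwer's theorem. ∎

## 4. Main Results

### 4.1 Two and Three Sampled Delays

**Theorem 4.1.**

*(i) Let $\sigma\ge0$ and let $t_1,t_2,h\ge0$ be distinct. Then $\alpha_G(h)$ is unbounded above on the strictly proper plants that pass at $t_1$ and $t_2$.*

*(ii) Let $\alpha_G(t_k)<0$ at $0\le t_1<t_2<t_3$, and put $\Delta=\min(t_2-t_1,t_3-t_2)$. Then $G$ has no pole in $\Re(s)\ge6/\Delta$, it satisfies $|G|\le\frac13e^{6t_2/\Delta}$ there, and*
$$\alpha_G(h)\le\frac6\Delta\max\Big(1,\frac{t_2}h\Big)\qquad\text{for all }h>0.$$

*(iii) If the three delays are equally spaced and $\alpha_G(t_k)<-11/\Delta$ for $k=1,2,3$, then $|G|\le1/2$ on the closed right half-plane. In particular the closed loop is stable for every $h\ge0$.*

*Proof.* (i) Let $z=e^{-hs}$, and let $s_0$ be any non-real point with $\Re(s_0)>0$. Choose real $a,b$ so that $\psi=(as+b)/(s+\sigma+1)^2$ satisfies $e^{\psi(z_2-z_1)}=(z-z_2)/(z-z_1)$ at $s_0$. Put
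$$Q_0=\frac{e^{\psi(z_2-z_1)}-1}{z_2-z_1},\qquad P_0=1-Q_0z_1.$$
Both $Q_0$ and $P_0-1$ lie in $\mathcal A$. The functions $P_0+Q_0z_1=1$ and $P_0+Q_0z_2=e^{\psi(z_2-z_1)}$ are bounded away from zero on $\mathbb C_{\sigma_0}$. The function $P_0+Q_0z$ vanishes at $s_0$ and tends to $1$ at infinity.

Approximate $Q_0$ and $P_0-1$ by rational elements of $\mathcal A$. The resulting quotient is a strictly proper plant with no cancellation in $\mathbb C_{\sigma_0}$. It passes at $t_1,t_2$, and at the delay $h$ it has a root near $s_0$.

(ii) Use Section 3.2 with $\sigma=0$. From $f_1-f_2=Q(z_1-z_2)$ and (6),
$$T=\frac1{1-z_2/z_1}\left((1-w)\frac{1-z_3/z_1}{1-z_3/z_2}-\frac{z_2}{z_1}\right).$$
For $\Re(s)\ge6/\Delta$ these ratios of the $z_k$ have modulus at most $e^{-6}$, so Lemma 3.3 gives $|T|<1/4$. By (5), $P\ne0$ and $|Gz_2|\le1/3$. The maximum principle gives the bound on $G$. The bound on $\alpha_G$ follows because $|G(s)|=e^{h\Re(s)}$ at a root.

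(iii) Scale to $\Delta=1$ and $\sigma=11$. Then $w=e^g/(1+e^{-s})$ omits $0,1,\infty$ except at the odd multiples of $\pi j$, and $w(2\pi jn)=1/2$.

To reach a point of the line $\Re(s)=-9$, start at the nearest point $2\pi jn$ and move left by $1.5$ inside the disc of radius $\pi$. Then continue in the strip $-11<\Re(s)<0$, making the vertical move, of length at most $\pi$, on its midline. Lemma 3.1 and (2) give
$$\ell(w)\le(K+\ln2)\,\frac{\pi+1.5}{\pi-1.5}\cdot\frac{\tan(9\pi/22)}{\tan(1.5\pi/22)}\,e^{\pi^2/11}<5.08\cdot2.83\cdot15.7\cdot2.46<556.$$
So $\Re(g)\le566$ on this line and to its right. As $t_2\ge1$, Lemma 3.2 gives $|g|\le1132/(e^8-1)<0.38$ on $\Re(s)=-1$. By (5) and the maximum principle, $|T|\le(e^{0.38}-1)/(e-1)<1/3$ for $\Re(s)\ge-1$. Hence $G$ has no pole there, and $|G|\le1/2$ on the imaginary axis. ∎

Part (iii) shows that three samples with enough margin force a small-gain condition of the kind that governs delay-independent stability (Chen and Latchman 1995).

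### 4.2 The Gridding Error

**Theorem 4.2.** *Fix $c\in(0,1)$. For a grid $\mathcal H$ let*
$$D=\mathbb C\setminus\{-e^{\sigma(L-h)}:h\in\mathcal H\},\qquad d=d_D(0,1).$$
*As $\sigma L\to\infty$,*
$$L\,E(\mathcal H,\sigma)=\ln\coth\frac d2+o(1),$$
*uniformly over the grids, of any size, whose last step satisfies $c/\sigma\le\delta\le(1-c)L$.*

*Proof.* Take admissible pairs $(\mathcal H_n,\sigma_n)$ with $L=1$ and $\sigma_n\to\infty$. It suffices to prove the formula along a subsequence. We may assume that $\beta_n=\sigma_n\delta_n$ tends to infinity or converges.

*Case 1: $\beta_n\to\infty$.* We drop the index and put $M=\ln(e^\beta-1)$. We have
$$\{0<|X+1|<e^M\}\subset D\subset\mathbb C\setminus\{-1,-e^\beta\}.$$
The metric of the punctured disc, and Lemma 3.1 in the variable $-(X+1)e^{-M}$, give
$$\ln\frac{K+M}{K+M-\ln2}\le d\le\ln\frac M{M-\ln2}.$$
Hence $\ln\coth(d/2)=\ln(2\beta/\ln2)+o(1)$.

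Let $x=\ln(2\beta/\ln2)+\varepsilon$ with $\varepsilon>0$. Since $\beta\le\sigma$, we have $\eta x\to0$. So $\Theta(x)\to e^{-\varepsilon}\ln2$ and $\lim B(x)<1$. Proposition 3.4 gives $E\le x$ eventually.

For the lower bound, take $F(\zeta)=\exp\big(2M\zeta/(1+\zeta)\big)-1$. This function omits $-1$ and satisfies $|F|\le e^M+1=e^\beta$. It equals $1$ at $\zeta_*=\ln2/(2M-\ln2)$. Lemma 3.5(a) gives $E\ge\ln(2\beta/\ln2)+o(1)$.

*Case 2: $\beta_n\to\beta\in[c,\infty)$.* We begin with the lower bound. Let $F_n:\mathbb D\to D_n$ be the universal covering with $F_n(0)=0$ and $F_n'(0)>0$. It is real on $(-1,1)$. Choose $\zeta_n$ with $F_n(\zeta_n)=1$ and $|\zeta_n|=\tanh(d_n/2)$.

The Koebe function
$$F_{\rm K}(\zeta)=\frac{4\zeta}{(1-\zeta)^2}$$
maps $\mathbb D$ conformally onto $\mathbb C\setminus(-\infty,-1]\subset D_n$, and $F_{\rm K}(3-2\sqrt2)=1$. Hence $|\zeta_n|\le3-2\sqrt2$. The $F_n$ omit $-1$ and $-e^{\beta_n}$, so we may assume that $F_n\to F$ and $\zeta_n\to\zeta_*$. Since $F(0)=0$ and $F(\zeta_*)=1$, the limit is not constant. By Hurwitz's theorem it satisfies the hypothesis of Lemma 3.5(b). Thus
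$$\liminf E(\mathcal H_n,\sigma_n)\ge\ln(1/|\zeta_*|)=\lim\ln\coth(d_n/2).$$

We turn to the upper bound. There are $x_1$ and $C$, independent of $n$, such that Proposition 3.4 applies with
$$B(x)\le Ce^{-(1-\eta)x}<1\qquad(x_1\le x\le\sigma_n/2).\tag{12}$$
In particular the errors are bounded, and we may assume that they converge to some $x_*>0$. Choose passing plants $G_n$, delays $h_n\in[0,1]$ and roots $s_n=x_n-\sigma_n+j\omega_n$ with $x_n\to x_*$. For $\Re(p)>0$ put
$$X_n(p)=G_n(s)e^{-s},\qquad s=p-\sigma_n+j\omega_n.$$
The characteristic equation gives $|X_n(x_n)|=|e^{-(1-h_n)s_n}|\ge1$.

For each $t\in1-\mathcal H_n$, the function $X_n$ avoids $ae^{-tp}$, where $a=-e^{t(\sigma_n-j\omega_n)}$. Let $A_n$ be the set of these numbers $a$, so that $\mathbb C\setminus A_n^*=D_n$. Let $A$ be the closed set of finite subsequential limits of sequences $a_n\in A_n$. If $a_n$ converges in $\mathbb C$, then the corresponding $t$ tends to $0$, and the avoided functions tend to the constant $\lim a_n$.

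Along a subsequence, the avoided functions for $t=0,\delta_n,1$ tend to three distinct constants: $-1$, a number of modulus $e^\beta$, and $\infty$. By Montel's theorem we may assume that $X_n\to X$. We have $|X(x_*)|\ge1$, and $|X(p)|\le Ce^{-\Re(p)}$ for $\Re(p)\ge x_1$ by (12). So $X$ is not constant, and it omits $A\cup\{\infty\}$ by Hurwitz's theorem.

The set $A$ misses $\mathbb D$, so the range of $X$ lies in the component of $\mathbb C\setminus A$ containing $0$. Let $\Phi$ be a universal covering of this component by $\mathbb D$ with $\Phi(0)=0$. Write $X=\Phi\circ\xi$, choosing the lift with $\xi=O(e^{-\Re(p)})$. Lemma 3.2 gives $|\xi(x_*)|\le e^{-x_*}$. If $e^{-x_*}<r<1$, the compact set $\Phi(r\overline{\mathbb D})$ misses $A_n$ for large $n$. Therefore
$$\tanh\tfrac12d_{\mathbb C\setminus A_n}(0,X(x_*))\le e^{-x_*}/r.$$

By (4), every path in $\mathbb C\setminus A_n$ from $0$ to a point of modulus at least $1$ has length at least $\int_0^1\lambda_{D_n}(t)\,dt\ge d_n$. Hence $\tanh(d_n/2)\le e^{-x_*}/r$. Letting $n\to\infty$ and $r\to1$ gives $x_*\le\ln(1/|\zeta_*|)$. ∎

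**Corollary 4.3.** *Fix $L$ and let $\sigma\to\infty$.*

*(a) For a fixed grid with at least three points, $L\,E(\mathcal H,\sigma)=\ln(2\sigma\delta/\ln2)+o(1)$.*

*(b) For $\mathcal H=\{0,\ L-\sigma^{-1}\ln(1+\sqrt2),\ L\}$, we have $\limsup L\,E(\mathcal H,\sigma)<2.58$.*

*(c) The infimum of $L\,E(\mathcal H,\sigma)$ over all grids tends to $\ln(3+2\sqrt2)$.*

*Proof.* Part (a) is Case 1 above.

(b) The map $X\mapsto-(X+1)/\sqrt2$ sends $D$ into $\mathbb C\setminus\{0,1\}$. It sends $0$ and $1$ to points of moduli $2^{-1/2}$ and $2^{1/2}$. Any path between these points meets the unit circle, where $\ell=K$. Lemma 3.1 gives $e^d\ge(1+\ln2/(2K))^2>1.1645$, so $\ln\coth(d/2)<2.578$.

(c) Lemma 3.5(b) with $F=F_{\rm K}$ gives the lower bound for arbitrary grids. For the upper bound fix $m\ge2$, and apply Theorem 4.2 to $\{0\}\cup\{1-k/(m\sigma):0\le k\le m^2\}$. Here $d\ge d_{D^m}(0,1)$, where $D^m=\mathbb C\setminus\{-e^{k/m}:0\le k\le m^2\}$.

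As in Case 2, every subsequential limit $F$ of the normalized coverings of $D^m$, as $m\to\infty$, is non-constant and omits $(-\infty,-1]$. Schwarz's lemma for $F_{\rm K}^{-1}\circ F$ shows that $F\ne1$ on $|\zeta|<3-2\sqrt2$. Thus $\liminf_m\tanh\frac12d_{D^m}(0,1)\ge3-2\sqrt2$. ∎

Some margin is necessary for the error to be finite.

**Proposition 4.4.** *If $\mathcal H$ has $N$ points and $e^{\sigma L}<1+2^{1-N}$, then $E(\mathcal H,\sigma)=\infty$. In particular, every grid has infinite error when the boundary is the imaginary axis.*

*Proof.* With $R$ as in (10), put $\zeta_h=e^{-\sigma}R(p)e^{-hs}$, so that $|\zeta_h|<1$ on $\mathbb C_{\sigma_0}$. Define
$$G_0=e^{-\sigma}R(p)\Big(1+2^{1-N}\prod_{h\in\mathcal H}(1+\zeta_h)\Big)\in\mathcal A.$$
For $h\in\mathcal H$,
$$1+G_0e^{-hs}=(1+\zeta_h)\Big(1+2^{1-N}\zeta_h\prod_{h'\ne h}(1+\zeta_{h'})\Big)\ne0.$$

Let $\omega\to\infty$ with $e^{jh\omega}\to1$ for all $h\in\mathcal H$, and put $p=j\omega+u$. Then $1+G_0e^{-\pi s/\omega}$ tends locally uniformly in $\Re(u)>0$ to a function $1-Y(u)$. For $u>0$ the value $Y(u)$ is real and at least $e^{-\sigma}(1+2^{1-N})rb/(u+b)$, and it tends to $0$ as $u\to\infty$. Given $x>0$, choose $r,b$ with $Y(x)>1$. Then $1-Y$ vanishes beyond $x$, and Hurwitz's theorem gives $E\ge x$. ∎

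The delays $\pi/\omega$ in this proof tend to $0$, in agreement with Theorem 4.1(ii).

### 4.3 The Number of Delays for a Given Bandwidth

Fix $\varepsilon>0$. A grid *certifies up to $\Omega$* if no plant that passes on it has a root with $\Re(s)\ge-\sigma+\varepsilon$ and $|s|\le\Omega$ for any $h\in[0,L]$. Let $N(\Omega)$ be the least size of such a grid.

**Theorem 4.5.** *Fix $L>0$, $\sigma>0$ and $0<\varepsilon\le1/(3L)$. There are $c_1,c_2>0$, depending only on these data, such that $c_1\ln\Omega\le N(\Omega)\le c_2\ln\Omega$ for large $\Omega$. An equally spaced grid that certifies up to $\Omega$ has at least $L\Omega/(2\pi)-O(1)$ points.*

*Proof.* *Lower bounds.* Let the grid have $N$ points. By Dirichlet's theorem, Lemma 3.6 applies with $\omega=100(1+\sigma)n$ for some integer $1\le n\le12^N$. The resulting root has $\Re(s)\ge-\sigma+0.35$ and $|s|\le101(1+\sigma)12^N$, so $\Omega$ is smaller than the last number. For an equally spaced grid, take instead the least multiple $\omega$ of $2\pi(N-1)$ that is at least $100(1+\sigma)$.

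*Upper bound.* For even $m$ and $\Omega\ge1$ let
$$\mathcal H_{m,\Omega}=\{1-2^{-i}k/m:\ 0\le k\le m,\ 0\le i\le\lceil\log_2(m\Omega)\rceil\}.$$
It suffices to show that one $m$ works for all $\Omega$. Suppose not. Then for each even $m$ there are $\Omega_m$, a plant $G_m$ passing on $\mathcal H_{m,\Omega_m}$, a delay $h_m\in[0,1]$, and a root $s_m$ with $\Re(s_m)\ge-\sigma+\varepsilon$ and $|s_m|\le\Omega_m$. The grid contains $0,\frac12,1$, so Theorem 4.1(ii) gives
$$|G_m|\le e^6\quad\text{on }\Re(s)\ge12.\tag{13}$$

We claim that, along any subsequence with $|\omega_m|\to\infty$ and $|\omega_m|\le m\Omega_m$,
$$\limsup|G_m(u+j\omega_m)|\le e^{-\sigma}\quad\text{locally uniformly in }\Re(u)>-\sigma.\tag{14}$$
Choose $i$ with $2\pi\le2^{-i}|\omega_m|<4\pi$. The numbers $t=2^{-i}k/m$ tend to $0$, and the numbers $t|\omega_m|$ become dense in $[0,2\pi]$. With $s=u+j\omega_m$, the function $X_m(u)=G_m(s)e^{-s}$ avoids all the functions $-e^{-ts}$. Every constant of modulus $1$ is a locally uniform limit of such functions, so $(X_m)$ is normal. By (13), each limit $X$ is $O(e^{-\Re(u)})$. By Hurwitz's theorem it omits the unit circle, so $|X|<1$. Lemma 3.2 gives $|X(u)|\le e^{-\Re(u)-\sigma}$, which is (14).

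After passing to a subsequence, one of three cases occurs.

*(a) $\Re(s_m)$ is bounded and $|\Im(s_m)|\to\infty$.* Then $|G_m(s_m)|=e^{h_m\Re(s_m)}\ge\min(1,e^{\varepsilon-\sigma})$, contrary to (14).

*(b) $\Re(s_m)\to\infty$.* By (14), eventually $\ln|G_m(12+j\omega)|\le-\sigma/2$ for all $\sqrt{\Re(s_m)}\le|\omega|\le m\Omega_m$. Since $|s_m|\le\Omega_m$, the harmonic measure at $s_m$ of the rest of the line $\Re(s)=12$ tends to $0$. Together with (13) this gives $|G_m(s_m)|<1$. But $|G_m(s_m)|=e^{h_m\Re(s_m)}\ge1$.

*(c) $s_m\to s_*\in\mathbb C$ and $h_m\to h_*$.* The function $T_m=G_me^{-s}/(1+G_me^{-s})$ is holomorphic in $\Re(s)>-\sigma$, and
$$\frac{f(s,h)}{f(s,1)}=1+T_m(s)\big(e^{(1-h)s}-1\big).$$
Given $s\ne0$, choose $t,t'\in(0,1)$ with $1,e^{ts},e^{t's}$ distinct, and approximate $1-t$ and $1-t'$ by grid points. Near $s$, the $T_m$ then avoid $\infty$ and two functions with distinct finite limits, so they form a normal family. By (13), a subsequence converges to a holomorphic function $T$ away from $0$, and also near $0$ by the maximum principle.

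The function $1+T(s)(e^{(1-h_*)s}-1)$ equals $1$ at $0$ and vanishes at $s_*$. It is also a limit of zero-free functions, because $h_*$ is a limit of grid points. This contradicts Hurwitz's theorem. ∎

## 5. Examples

First take $L=1$, $\sigma_0=-0.1$, the grid with step $0.01$, and
$$G(s)=\frac{2e^{-0.1}(s+0.1)}{(s+0.1)^2+(200\pi)^2}.$$
By Lemma 3.6 the closed loop is relatively stable at all $101$ grid points. At $h=0.995$ it has a root with real part at least $0.25$, so it is unstable.

Next consider a proper rational process with a pole in $\Re(s)\ge1$. An internally stabilizing controller cannot cancel this pole. By Theorem 4.1(ii), no proper rational controller stabilizes the process at the three delays $0$, $6$ and $12$, even if instability is allowed at all delays in between.

Table 1 compares several grids by means of Theorem 4.1(i) and Corollary 4.3. Asymptotically, three well-placed delays are better than any fixed grid, and they are within a factor $1.47$ of the infimum over all finite grids.

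**Table 1.** The gridding error for fixed $L$ and $\sigma\to\infty$.

| Grid | $L\,E(\mathcal H,\sigma)$ |
|---|---|
| $\{0,L\}$ | $\infty$ |
| $N\ge3$ equally spaced points, $N$ fixed | $\ln\dfrac{2\sigma L}{(N-1)\ln2}+o(1)$ |
| $\{0,\ L-\sigma^{-1}\ln(1+\sqrt2),\ L\}$ | eventually less than $2.58$ |
| infimum over all finite grids | $1.7627\ldots+o(1)$ |

## 6. Concluding Remarks

A root of a SISO dead-time system can leave the relative stability region between the points of any grid. When $\sigma L$ is large, three suitable samples already limit how far it can go, whatever the order of the plant, and a hyperbolic distance gives the asymptotic worst case. For every fixed $\sigma>0$ and small tolerance, a grid refined geometrically towards the largest delay certifies a given bandwidth with the optimal order of samples.

We have not determined $E(\mathcal H,\sigma)$ for moderate $\sigma L$. The constants $6$ and $11$ in Theorem 4.1 are not claimed to be optimal, and the constant $c_2$ in Theorem 4.5 comes from compactness and is not explicit. Multivariable loops, whose characteristic functions have higher degree in $e^{-hs}$, are not covered.

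## References

Blondel, V. (1994), *Simultaneous Stabilization of Linear Systems*, Springer.

Blondel, V., Gevers, M., Mortini, R., and Rupp, R. (1994), "Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice," *SIAM J. Control Optim.*, 32, 572–590.

Breda, D., Maset, S., and Vermiglio, R. (2005), "Pseudospectral differencing methods for characteristic roots of delay differential equations," *SIAM J. Sci. Comput.*, 27, 482–495.

Chen, J., and Latchman, H.A. (1995), "Frequency sweeping tests for stability independent of delay," *IEEE Trans. Automat. Control*, 40, 1640–1645.

Eremenko, A. (2012), "Simultaneous stabilization, avoidance and Goldberg's constants," arXiv:1208.0778.

Gumussoy, S. (2012), "Relative stability analysis of closed-loop SISO dead-time systems: non-imaginary axis case," *Trans. Inst. Meas. Control*, 34, 411–421; arXiv:2003.08830.

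Gumussoy, S., Bouzidi, Y., and Quadrat, A. (2026), "Generalized crossing direction analysis for retarded delay systems: from the imaginary axis to arbitrary vertical lines," arXiv:2612.14223.

Hayman, W.K. (1989), *Subharmonic Functions*, Vol. 2, Academic Press.

Hempel, J.A. (1979), "The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky," *J. London Math. Soc.* (2), 20, 435–445.

Jenkins, J.A. (1981), "On explicit bounds in Landau's theorem II," *Canad. J. Math.*, 33, 559–562.

Logemann, H., Rebarber, R., and Weiss, G. (1996), "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, 34, 572–600.

Michiels, W., and Niculescu, S.-I. (2014), *Stability, Control, and Computation for Time-Delay Systems*, SIAM.

Middleton, R.H., and Miller, D.E. (2007), "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Automat. Control*, 52, 1194–1207.

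Olgac, N., and Sipahi, R. (2002), "An exact method for the stability analysis of time-delayed linear time-invariant (LTI) systems," *IEEE Trans. Automat. Control*, 47, 793–797.

Turkulov, V., Rapaić, M.R., and Malti, R. (2021), "Stability analysis of time-delay systems in the parametric space," arXiv:2103.15629.

Walton, K., and Marshall, J.E. (1987), "Direct method for TDS stability analysis," *IEE Proc. D*, 134, 101–107.

Weitsman, A. (1986), "Symmetrization and the Poincaré metric," *Ann. of Math.* (2), 124, 159–169.
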